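# The coefficients of the Sparse Bessel Decomposition: signs, closed-form asymptotics and the Kaiser window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averseng's Sparse Bessel Decomposition approximates a Green's kernel on an annulus $a<r<1$ by $P$ radial Dirichlet eigenfunctions. Its coefficients solve an ill-conditioned least squares problem, and we ask what they are. For the Laplace kernel, in every dimension and for all $P$ and $a$, we prove that they are the Fourier–Bessel coefficients multiplied by weights $1>w_1>\dots>w_P>0$. In the plane, we give closed forms for these weights and for the least squares error, with relative accuracy $O(P^{-1/2})$ uniformly for $a$ bounded away from $1$. When $P\to\infty$ with $aP$ fixed, the weights tend to the Kaiser window, which can then replace the linear solve with asymptotically no loss in the least squares error. We also find the sharp exponential rate of convergence. For the planar Helmholtz kernel with a Dirichlet condition, we determine the signs of the coefficients and prove an exponential error bound whenever the wavenumber is nonresonant and below the first omitted frequency.

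## Introduction

The Sparse Bessel Decomposition (SBD) of Averseng [5] is the first step of a fast method for discrete convolutions in $\mathbb R^2$. It extends the Sparse Cardinal Sine Decomposition of Alouges and Aussal [4]. Away from its singularity, the kernel is replaced by a short sum of Bessel functions. This sum is converted into plane waves and applied by nonuniform FFT.

We recall the definition in dimension $d\ge1$. Put
$$\mu(r)=r^{d-1},\qquad Lu=-\mu^{-1}(\mu u')',\qquad \|u\|_a^2=\int_a^1u^2\mu\,dr .$$
Let $\phi_p$ be the radial Dirichlet eigenfunctions of the unit ball, with $L\phi_p=\lambda_p\phi_p$, $\lambda_p=\rho_p^2$, $\|\phi_p\|_0=1$ and $\phi_p(0)>0$. For $d=2$, $\phi_p$ is a multiple of $J_0(\rho_pr)$. The Laplace kernel and its Fourier–Bessel coefficients are
$$G(r)=\int_r^1\frac{ds}{\mu(s)},\qquad c_p=\frac{\phi_p(0)}{\lambda_p},$$
so that $G=-\log r$ in the plane. The SBD coefficients $\alpha_1,\dots,\alpha_P$ of $G$ minimize $\|R'\|_a^2$, where
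$$R=G-\sum_{p=1}^P\alpha_p\phi_p .$$
We denote the minimum by $E(a)$ and call $w_p(a)=\alpha_p/c_p$ the *weights*. The SBD of any other kernel vanishing at $r=1$ is defined in the same way.

In [5], the coefficients are computed in $O(P^3)$ operations, from a system whose condition number is observed to grow exponentially with $\gamma=aP$. In the related problem of Fourier extension, least squares coefficients can be exponentially large [1]. Here the question is whether the SBD coefficients can be described without solving the system. Our first answer holds for all values of the parameters.

**Theorem 1.** *Let $d\ge1$, $P\ge1$ and $0<a<1$. There is a nonempty family of real numbers $\xi_j(a)\ge\rho_{P+1}$, with $\sum_j\xi_j(a)^{-2}<\infty$, such that*
$$w_p(a)=\prod_j\Big(1-\frac{\rho_p^2}{\xi_j(a)^2}\Big),\qquad 1\le p\le P .$$
*In particular, $1>w_1>\dots>w_P>0$. Moreover, each $w_p$ is a strictly decreasing function of $a$.*

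In the plane we can identify the weights. Let $\mathsf P_n,\mathsf Q_n$ be the Legendre functions of the first and second kind, and set
$$F_p(s)=\sum_{j=0}^{P-p}\binom{P-p}{j}\binom{P+p-\frac12}{j}s^j,\qquad 0\le p\le P .$$

**Theorem 2.** *Let $d=2$, $P\ge1$, $0<a<1$ and $\theta=\pi a/2$. Define*
$$w_p^*=\frac{F_p(\sin^2\theta)}{F_0(\sin^2\theta)},\qquad E^*=\frac{\mathsf Q_{2P}(\sec\theta)}{\mathsf P_{2P}(\sec\theta)} .$$
*Then, for $1\le p\le P$,*
$$\max\Big(\Big|\log\frac{w_p}{w_p^*}\Big|,\ \Big|\log\frac{E}{E^*}\Big|\Big)\le\frac{1+\log\sec\theta}{\sqrt P}.$$

These are relative estimates, so they remain accurate when $w_p$ and $E$ are exponentially small. The algorithm uses the regime where $\gamma$ is fixed by the tolerance and $P$ is large. There the formulas reduce to Kaiser's window [15].

**Corollary 1.** *Let $d=2$, fix $\gamma>0$, and let $P\to\infty$ with $a=\gamma/P$. Then*
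$$\max_{p\le P}\Big|w_p-\frac{I_0\big(\pi\gamma\sqrt{1-p^2/P^2}\big)}{I_0(\pi\gamma)}\Big|\to0,\qquad E\to\frac{K_0(\pi\gamma)}{I_0(\pi\gamma)} .$$
*The value of $\|R'\|_a^2$ has the same limit if the $\alpha_p$ are replaced by the explicit coefficients*
$$c_p\,\frac{I_0\big(a\sqrt{\pi^2P^2-\rho_p^2}\big)}{I_0(\pi\gamma)} .$$

The error estimate proved in [5, Theorem 6] is $\sqrt E\le C\sqrt P\,e^{-\pi\gamma/32}$. The experiments reported there suggest a uniform error close to $e^{-3.7\gamma}$. The exact exponent is $\pi$.

**Corollary 2.** *Let $d=2$. There is an absolute constant $C$ such that $\sup_{[a,1]}|R|\le Ce^{-\pi aP}$ whenever $aP\ge1$. For fixed $a\in(0,1)$,*
$$\lim_{P\to\infty}\Big(\sup_{[a,1]}|R|\Big)^{1/P}=\tan^2\frac{\pi(1-a)}4 .$$
*Consequently, $\pi$ cannot be replaced by a larger number in the first estimate.*

The exponent itself is familiar from prolate and Kaiser–Bessel windows, which are used in nonuniform FFTs [6]. Prolate windows are also used for kernel splitting [7, 14]. In those works the window is chosen beforehand. Here it is the unknown solution of a least squares problem, and to our knowledge neither its positivity nor its shape had been established.

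Section 1 outlines the method. In Section 2 we derive a differential equation for the coefficients. In Section 3 we prove Theorem 1 and treat the Helmholtz kernel (Theorem 3), for which exponential convergence is only observed numerically in [5]. Section 4 compares the disc with a hemisphere, and Section 5 proves Theorem 2. The corollaries are proved in Section 6.

## 1. Summary of the method

**Moving the inner radius.** We regard the least squares problem as a function of $a$. The $P$ coefficients then decouple: each solves the same Sturm–Liouville equation, at the spectral parameter $\lambda_p$. The corresponding quadratic form is bounded below by $\lambda_{P+1}$, so these solutions cannot change sign. Varying the endpoint of a prediction problem is an idea of Krein, see [9]. The equation we obtain is the one given by the Gelfand–Levitan, or double commutation, method for removing eigenvalues [11].

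**Comparison with solvable models.** The potential of this equation is determined by a Gram determinant. That determinant is the probability that $P$ free fermions avoid $(0,a)$. For trigonometric potentials, such fermions form Jacobi ensembles, see [18]. We use a correlation inequality to enclose the disc between two explicit models, and a Riccati equation to transfer the estimate to the weights.

## 2. A differential equation for the coefficients

### 2.1 The equation

Let $\Phi=(\phi_1,\dots,\phi_P)^T$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_P)$ and $\mathcal V=\operatorname{span}(\phi_1,\dots,\phi_P)$. Define
$$M(a)=\int_a^1\Phi\Phi^T\mu,\qquad S(a)=\int_a^1\Phi'\Phi'^T\mu .$$
By analyticity of the $\phi_p$, both matrices are positive definite for $0\le a<1$. Functions outside an integral are evaluated at $a$. Green's formula gives
$$S=\Lambda M-\mu\Phi'\Phi^T=M\Lambda-\mu\Phi\Phi'^T. \tag{2.1}$$
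Since $\mu G'=-1$, the normal equations read $S\alpha=\Phi$. Put
$$q=1+\mu\Phi'^T\alpha=-\mu R'(a).$$
From (2.1) and the formula for the determinant of a rank-one perturbation,
$$M\Lambda\alpha=q\Phi,\qquad q=\frac{\det(M\Lambda)}{\det S}>0. \tag{2.2}$$
Thus $q$ is smooth and positive on $[0,1)$, with $q(0)=1$. We set $m=\mu/q^2$.

**Lemma 1.** *The vector $\alpha(a)$ satisfies*
$$(m\alpha')'+m\Lambda\alpha=0,\qquad \alpha_p(0)=c_p,\qquad (m\alpha')(0)=0 .$$

*Proof.* Since $S'=-\mu\Phi'\Phi'^T$, differentiating $S\alpha=\Phi$ gives $\alpha'=qS^{-1}\Phi'$. Let $\beta=m\alpha'$. Then
$$qS\beta=\mu\Phi',\qquad q'=-\mu\Phi^T\Lambda\alpha+q^2\Phi'^T\beta. \tag{2.3}$$
Differentiate the first identity and insert the second. The terms containing $\Phi'^T\beta$ cancel, leaving
$$qS\beta'=-\frac\mu q\big(q\Lambda\Phi-\mu\Phi'\Phi^T\Lambda\alpha\big)=-\frac\mu q\,S\Lambda\alpha,$$
where the last step uses (2.1) and (2.2). Hence $\beta'=-m\Lambda\alpha$. The initial values follow from $S(0)=\Lambda$ and $\Phi'(0)=0$. ∎

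### 2.2 The residual at the inner radius

Call $f$ *admissible* if $f\in H^1(c,1)$ for every $c\in(0,1)$ and $f(1)=0$. Put
$$n=\int_a^1f\Phi\mu,\qquad b=\int_a^1f'\Phi'\mu=\Lambda n-\mu f\Phi' .$$
The SBD coefficients of $f$ are $\alpha^f=S^{-1}b$. We denote by $\mathcal Tf(a)$ the value of the residual at $r=a$:
$$\mathcal Tf=f-\Phi^T\alpha^f=f-\alpha^Tb .$$

**Lemma 2.** *Let $f$ be admissible and $v=\mathcal Tf$. Then*
$$\int_a^1mv^2=\min_{u\in\mathcal V}\|f-u\|_a^2,\qquad \int_a^1mv'^2=\min_{u\in\mathcal V}\|(f-u)'\|_a^2, \tag{2.4}$$
*and $(\alpha^f)'=-mv'\alpha'$. If $Lf=\lambda f$, then $(mv')'+\lambda mv=0$.*

*Proof.* Using (2.2), $\alpha'=qS^{-1}\Phi'$ and $b'=-\mu f'\Phi'$, we find
$$v=qf-\alpha^T\Lambda n=q\big(f-\Phi^TM^{-1}n\big),\qquad v'=q\big(f'-\Phi'^TS^{-1}b\big). \tag{2.5}$$
The first minimum in (2.4) equals $\|f\|_a^2-n^TM^{-1}n$. It tends to $0$ as $a\to1$, and its derivative is
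$$-\mu\big(f-\Phi^TM^{-1}n\big)^2=-mv^2 .$$
The second minimum is treated in the same way. Next,
$$(\alpha^f)'=-\mu S^{-1}\Phi'\big(f'-\Phi'^TS^{-1}b\big)=-mv'\alpha' .$$
Finally, (2.5) gives
$$mv'=\mu f'/q-\beta^Tb. \tag{2.6}$$
If $Lf=\lambda f$, then $b+\mu f'\Phi=\lambda n$ by Green's formula. Differentiating (2.6) with the help of (2.3) and Lemma 1,
$$(mv')'=m\big[-\lambda qf+\alpha^T\Lambda(b+\mu f'\Phi)\big]=-\lambda mv .\qquad\blacksquare$$

For $f=G$ we have $b=\Phi$ and $\|G'\|_a^2=G(a)$, so $\mathcal TG=E$. By (2.5), its derivative is $-1/m$. Therefore
$$E(a)=R(a)=\int_a^1\frac{ds}{m(s)}. \tag{2.7}$$

**Lemma 3.** *Suppose that $g\in H^1(0,c)$ for every $c<1$, and that $g=\mathcal Tf_0$ near $1$ for some admissible $f_0$, possibly zero. Then*
$$\int_0^1mg'^2\ge\lambda_{P+1}\int_0^1mg^2 .$$

*Proof.* Say $g=\mathcal Tf_0$ on $[c,1)$. Take $f=f_0$ on $[c,1]$, and define $f$ on $[0,c]$ by
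$$f(a)=\frac{g(a)}{q(a)}+\Phi(a)^TM(a)^{-1}\int_a^1f\Phi\mu .$$
This is a Volterra equation of the second kind with a smooth kernel. Its solution matches $f_0$ at $c$, so $f\in H^1(0,1)$, and $\mathcal Tf=g$ by (2.5). Let $f_p$ be the Fourier–Bessel coefficients of $f$. Letting $a\to0$ in (2.4) gives
$$\int_0^1mg'^2=\sum_{p>P}\lambda_pf_p^2,\qquad \int_0^1mg^2=\sum_{p>P}f_p^2 .\qquad\blacksquare$$

## 3. Signs and error estimates

### 3.1 Laplace kernel

*Proof of Theorem 1.* For $\lambda\in\mathbb C$, let $W(\lambda,\cdot)$ solve
$$W(\lambda,a)=1-\lambda\int_0^a\frac1{m(s)}\int_0^sm(t)W(\lambda,t)\,dt\,ds .$$
For $t\le s\le a$, the ratio $m(t)/m(s)$ is at most a constant $C_a$. Iteration gives a unique continuous solution. It is entire and nonconstant in $\lambda$, and
$$|W(\lambda,a)|\le\cosh\big(a\sqrt{C_a|\lambda|}\big).$$
By Lemma 1, $w_p(a)=W(\lambda_p,a)$.

Suppose that $W(\lambda,a)=0$. Integration by parts gives $\int_0^am|W'|^2=\lambda\int_0^am|W|^2$, so $\lambda$ is real. Lemma 3, applied to $W(\lambda,\cdot)$ extended by zero beyond $a$, shows that $\lambda\ge\lambda_{P+1}$.

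The function $W(\cdot,a)$ has order at most $1/2$ and equals $1$ at the origin. Hadamard's theorem gives
$$W(\lambda,a)=\prod_j\Big(1-\frac{\lambda}{\xi_j(a)^2}\Big),$$
with at least one factor and all $\xi_j(a)\ge\rho_{P+1}$. This proves the product formula and the ordering. Finally, $mw_p'=-\lambda_p\int_0^amw_p<0$. ∎

**Remark 1.** In the plane,
$$\phi_p(0)^2=\frac2{J_1(\rho_p)^2}=\pi\rho_p+O(1),\qquad \rho_p=\pi\Big(p-\frac14\Big)+O\Big(\frac1p\Big). \tag{3.1}$$
By Theorem 1, the plane wave weights that the algorithm of [5] assigns to $-\log r$ are all positive. Their sum is at most $\sum_{p\le P}c_p\phi_p(0)=\log P+O(1)$, whatever the value of $a$. In particular, the far-field matrix is always positive semidefinite.

The complexity analysis in [5, §6.1] uses the boundedness of the SBD coefficients. It is deduced there from Bessel's inequality, which applies to orthogonal expansions rather than to least squares on the annulus. Theorem 1 supplies this step.

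### 3.2 Helmholtz kernel

From now on, $d=2$. Set $G_0=G$ and, for $k>0$ with $J_0(k)\ne0$,
$$G_k(r)=-\frac\pi2\Big(Y_0(kr)-\frac{Y_0(k)}{J_0(k)}J_0(kr)\Big).$$
The Fourier–Bessel coefficients of $G_k$ are $c_p(k)=\phi_p(0)/(\rho_p^2-k^2)$. A decomposition of $G_k$ gives one of the outgoing Helmholtz kernel, with one extra term $J_0(kr)$.

**Theorem 3.** *Let $0\le k<\rho_{P+1}$ with $J_0(k)\neq0$, and put $\kappa=\sqrt{\rho_{P+1}^2-k^2}$. For every $a\in(0,1)$, the $p$-th SBD coefficient of $G_k$ has the sign of $c_p(k)$. If $\kappa a\ge1$, the residual $R_k$ satisfies*
$$\|R_k'\|_a\le\frac{\rho_{P+1}}{\cosh(\kappa a-1)}\Big(\sum_{p>P}c_p(k)^2\Big)^{1/2},\qquad \sup_{[a,1]}|R_k|\le\sqrt{\frac2{a\rho_{P+1}}}\;\|R_k'\|_a .$$

*Proof.* Let $\lambda=k^2$ and $v=\mathcal TG_k$, so that $(mv')'=-\lambda mv$.

*Boundary behaviour.* As $a\to0$, we have $v=-\log a+O(1)$, and $mv'\to-1$ by (2.6). As $a\to1$, $v\to0$, because $v(a)^2\le G(a)\|R_k'\|_a^2\le G(a)\|G_k'\|_a^2$.

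The derivative of $mvv'$ is integrable near $1$ by (2.4), so $mvv'$ has a limit $\ell$ there. By (2.7), $v(a)^2=(-2\ell+o(1))E(a)$. On the other hand, $v(a)^2\le E(a)\int_a^1mv'^2=o(E(a))$. Hence $\ell=0$.

*Error estimates.* We use weights in the manner of Agmon [2]. If $\chi$ is Lipschitz, vanishes at $0$ and is constant near $1$, integration by parts gives
$$\int_0^1m\big((\chi v)'^2-\lambda\chi^2v^2\big)=\int_0^1m\chi'^2v^2. \tag{3.2}$$
By Lemma 3, the left side is at least $\kappa^2\int_0^1 m\chi^2v^2$. The choice $\chi(s)=\sinh(\kappa\min(s,c))$ yields
$$\cosh^2(\kappa c)\int_c^1mv^2\le\int_0^1mv^2=\sum_{p>P}c_p(k)^2 .$$
Now let $c=a-1/\kappa$, and let $\chi$ equal $0$ on $[0,c]$, equal $1$ on $[a,1]$, and be affine in between. By (2.4) and (3.2),
$$\|R_k'\|_a^2=\int_a^1mv'^2\le(\kappa^2+\lambda)\int_c^1mv^2 .$$
This proves the first estimate.

Extend $R_k$ by the constant $R_k(a)$ on $[0,a]$. The normal equations say that this extension is $H^1_0$-orthogonal to $\mathcal V$, so $\|R_k\|_a\le\|R_k'\|_a/\rho_{P+1}$. The second estimate follows from $R_k(r)^2\le\frac2a\|R_k\|_a\|R_k'\|_a$.

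*Signs.* If $v(c)=0$ for some $c\in(0,1)$, then $v\mathbf 1_{[c,1)}$ has Rayleigh quotient $\lambda<\lambda_{P+1}$, contradicting Lemma 3. Hence $v>0$, and then $mv'\le-1$. Put $\tilde w_p=\alpha_p^{G_k}/c_p(k)$. We have $\tilde w_p(0^+)=1$ and, by Lemma 2,
$$\tilde w_p'=(\lambda/\lambda_p-1)\,mv'w_p' .$$
If $\lambda_p<\lambda$, this derivative is positive, so $\tilde w_p>1$. If $\lambda_p>\lambda$, comparing derivatives and limits at $0$ gives
$$\tilde w_p=m\Big(\frac\lambda{\lambda_p}vw_p'-v'w_p\Big)\ge Z,\qquad Z=m(vw_p'-v'w_p).$$
Here $Z'=(\lambda-\lambda_p)mvw_p<0$. If $Z(c)\le0$ for some $c$, then $w_p/v$ decreases on $[c,1)$, and therefore $\int_c^1mw_p^2<\infty$. But (2.2) gives
$$\frac{d}{da}(M^{-1})_{pp}=m\lambda_p^2\alpha_p^2,$$
while $(M^{-1})_{pp}\ge1/M_{pp}\to\infty$ as $a\to1$. This contradiction shows that $Z>0$. ∎

## 4. Comparison with the hemisphere

### 4.1 Reduction to a determinant

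Put $w_0=1$ and $\rho_0=\lambda_0=0$. The potential in the next lemma is the classical double commutation potential [11]. We include the computation.

**Lemma 4.** *For $0\le p\le P$, the function $y=\sqrt m\,w_p$ satisfies*
$$y''=\Big(-\frac1{4a^2}-2(\log\det M)''-\lambda_p\Big)y .$$

*Proof.* Let $Q=-1/(4a^2)$ and $\varphi=\sqrt a\,\Phi$, so that $\varphi''=(Q-\Lambda)\varphi$ and $M'=-\varphi\varphi^T$. Set
$$Y=M^{-1}\varphi=\sqrt m\,\Lambda\alpha,\qquad h=\varphi^TY=-(\log\det M)' .$$
Then $Y'=M^{-1}\varphi'+hY$ and $h'=2\varphi'^TY+h^2$. By (2.1), $\Lambda M-M\Lambda=\varphi'\varphi^T-\varphi\varphi'^T$, which gives
$$M^{-1}\Lambda\varphi=\Lambda Y+hM^{-1}\varphi'-(\varphi'^TY)Y .$$
Therefore
$$Y''=M^{-1}(Q-\Lambda)\varphi+hM^{-1}\varphi'+(\varphi'^TY+h'+h^2)Y=(Q+2h'-\Lambda)Y .$$
This is the claim for $p\ge1$. Lemma 1 also gives $Y''=\big((\sqrt m)''/\sqrt m-\Lambda\big)Y$. Since $Y\neq0$, the case $p=0$ follows. ∎

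We now use the variable $\theta=\pi a/2\in I=(0,\pi/2)$. Let
$$H^0=-\frac{d^2}{d\theta^2}-\frac1{4\sin^2\theta}$$
be the self-adjoint operator on $L^2(I)$ obtained by conjugating $\frac14-\Delta$ with $\sqrt{\sin\theta}$. Here $\Delta$ is the Dirichlet Laplacian on zonal functions of the hemisphere. The eigenvalues of $H^0$ are $(2p-\frac12)^2$.

The disc corresponds to $H^0+V$, where
$$V(\theta)=\frac1{4\sin^2\theta}-\frac1{4\theta^2}=\frac14\sum_{n\ne0}\frac1{(\theta-n\pi)^2}.$$
Indeed, this operator has eigenfunctions $\sqrt\theta\,J_0(\nu_p\theta)$ and eigenvalues $\nu_p^2$, with $\nu_p=2\rho_p/\pi$. The Taylor series of $V$ in $\theta^2$ has positive coefficients, and $V'(\pi/2)=4/\pi^3$. Hence
$$0\le V\le\frac14,\qquad 0\le V'(\theta)\le\frac{2\theta}{\pi}\cdot\frac4{\pi^3}\le\frac4{\pi^3}\sin\theta. \tag{4.1}$$

For a continuous potential $U$ on $I$ that is bounded below, let $f_1,\dots,f_P$ be the first normalized eigenfunctions of the form sum $H^0+U$. Define
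$$D_U(\theta)=\det\Big(\int_\theta^{\pi/2}f_if_j\Big)_{i,j\le P},\qquad h_U=-(\log D_U)' .$$
Thus $D_V=\det M$. The aim of this section is the following estimate.

**Proposition 1.** *For all $P\ge1$ and $\theta\in I$,*
$$0\le h_V(\theta)-P(2P+1)\tan\theta\le\tfrac14P^{1/4}\tan\theta .$$

### 4.2 A monotonicity principle

We use the four functions theorem of Ahlswede and Daykin [3], in the continuous form of [17, Theorem 2.1]. If nonnegative measurable functions on $I^P$ satisfy
$$g_1(x)g_2(y)\le g_3(x\vee y)\,g_4(x\wedge y)\quad\text{for all }x,y,$$
then $\int g_1\int g_2\le\int g_3\int g_4$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The next argument is in the spirit of Holley's inequality [13] and of monotone couplings for non-intersecting paths [8].

**Lemma 5.** *Let $U_1$ be bounded and continuous. Let $U_2-U_1$ be continuous, nondecreasing and bounded below. Then $h_{U_1}\le h_{U_2}$.*

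*Proof.* Assume first that $U_2$ is bounded. For nonnegative functions on $I^P$, write $f\succ g$ if $f(x)g(y)\le f(x\vee y)g(x\wedge y)$ for all $x,y$. By the four functions theorem, this implies, for $\theta_1<\theta_2$,
$$\int_{x_1>\theta_1}f^2\int_{x_1>\theta_2}g^2\le\int_{x_1>\theta_2}f^2\int_{x_1>\theta_1}g^2. \tag{4.2}$$
Inequality (4.2) is preserved under $L^2$ limits, and under multiplication of $f$ or $g$ by a constant.

*Two operations preserve the relation $\succ$.* Let $\mathcal H$ be the sum of $P$ copies of $H^0$, one acting on each coordinate. Up to positive factors depending on one variable, the heat kernel of $H^0$ is the transition density of a killed one-dimensional diffusion. By the Karlin–McGregor theorem [16], its ordered $2\times2$ minors are nonnegative. The kernel $k_t$ of $e^{-t\mathcal H}$ therefore satisfies
$$k_t(x,x')\,k_t(y,y')\le k_t(x\vee y,x'\vee y')\,k_t(x\wedge y,x'\wedge y').$$
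The four functions theorem shows that $f\succ g$ implies $e^{-t\mathcal H}f\succ e^{-t\mathcal H}g$.

Next, for $n\ge1$ and $i=1,2$, put
$$B_{i,n}(x)=\sum_{j=1}^PU_i(x_j)+n\sum_{j=1}^{P-1}(x_j-x_{j+1})_+ .$$
A convex function of $x_j-x_{j+1}$ is submodular, and $U_2-U_1$ is nondecreasing. Hence
$$B_{1,n}(x\vee y)+B_{2,n}(x\wedge y)\le B_{1,n}(x)+B_{2,n}(y).$$
Thus $f\succ g$ also implies $e^{-tB_{1,n}}f\succ e^{-tB_{2,n}}g$.

*Passage to ground states.* Start from $1\succ1$. By Trotter's formula, (4.2) holds for the pair $e^{-t(\mathcal H+B_{i,n})}1$, $i=1,2$. Normalizing and letting $t\to\infty$, we see that it holds for the normalized positive ground states $\Psi_{i,n}$ of $\mathcal H+B_{i,n}$.

Let $\mathcal C=\{x_1<\dots<x_P\}$. Antisymmetrization identifies the elements of the form domain that vanish outside $\mathcal C$ with the antisymmetric elements. It preserves the Rayleigh quotient of $\mathcal H+\sum_jU_i(x_j)$. Among functions vanishing outside $\mathcal C$, this quotient is therefore minimized exactly by the multiples of
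$$\Psi_i=\mathbf 1_{\mathcal C}\det\big(f_p(x_j)\big)_{p,j\le P},$$
where the $f_p$ are the eigenfunctions of $H^0+U_i$.

This minimum bounds the energy of $\Psi_{i,n}$ for every $n$. The form domain embeds compactly in $L^2$, so a subsequence of $\Psi_{i,n}$ converges in $L^2$. The penalty forces the limit to vanish outside $\mathcal C$. By lower semicontinuity the limit is a minimizer, hence equals $\pm\Psi_i$.

So (4.2) holds for $\Psi_1,\Psi_2$. Andréief's identity gives $\int_{x_1>\theta}\Psi_i^2=D_{U_i}(\theta)$. Thus $D_{U_2}/D_{U_1}$ is nonincreasing, which is the claim.

*Unbounded potentials.* Apply the above to $U_1+\min(U_2-U_1,N)$ and let $N\to\infty$. By monotone convergence of forms and compactness, the projections on the first $P$ eigenfunctions converge. So do the determinants, and their ratio remains nonincreasing. ∎

### 4.3 Two explicit models

The potentials below have $P$ elementary eigenfunctions. They are quasi-exactly solvable in the sense of Turbiner [20].

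*Proof of Proposition 1.* Write $t=\cos^2\theta$. For $\epsilon\ge0$, let
$$U_\epsilon=\frac{\epsilon(1+\epsilon)}t-\epsilon(8P+2)t-4\epsilon^2t^2,\qquad g_j=e^{\epsilon t}\,t^{\,j+(1+\epsilon)/2}.$$
In this variable, $\Delta=4t(1-t)\partial_t^2+(2-6t)\partial_t$. A direct computation gives, for some constants $d_j$,
$$(-\Delta+U_\epsilon)g_j=-2j(2j+1+2\epsilon)\,g_{j-1}+d_j\,g_j-8\epsilon(P-1-j)\,g_{j+1}.$$
The functions $\sqrt{\sin\theta}\,g_j$, $0\le j<P$, lie in the domain of $H^0+U_\epsilon$ and span an invariant subspace. A nonzero element of this subspace has at most $P-1$ zeros in $I$. By Sturm's oscillation theorem, it is the span of the first $P$ eigenfunctions.

With $c=\cos\theta$, a change of variables now shows that $D_{U_\epsilon}$ is a constant multiple of
$$c^{\,2P^2+P+2\epsilon P}\,\det\Big(\int_0^1x^{2+2\epsilon+2i+2j}\,e^{2\epsilon c^2x^2}dx\Big)_{0\le i,j<P}.$$
Call the last matrix $N(c)$. As quadratic forms, $0\le cN'(c)\le4\epsilon N(c)$. Since $-\partial_\theta=\tan\theta\;c\,\partial_c$, we obtain
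$$h_0=P(2P+1)\tan\theta,\qquad h_{U_\epsilon}\le h_0+6\epsilon P\tan\theta. \tag{4.3}$$

Take $\epsilon=P^{-3/4}/24$. Using $A+B\ge A^{1/4}B^{3/4}$ and (4.1),
$$-\frac{dU_\epsilon}{dt}\ge\epsilon\,(t^{-2}+8P)\ge\frac{8^{3/4}}{24\sqrt t}\ge\frac2{\pi^3\sqrt t}\ge-\frac{dV}{dt}.$$
Hence both $V$ and $U_\epsilon-V$ are nondecreasing in $\theta$. Lemma 5 gives $h_0\le h_V\le h_{U_\epsilon}$, and (4.3) concludes the proof. ∎

## 5. Estimation of the weights and of the error

We now prove Theorem 2. In this section, primes denote derivatives in $\theta$. We write
$$T=\tan\theta,\qquad \Gamma=\tfrac12P^{1/4},\qquad \sigma=2(h_V-h_0).$$
By Proposition 1, $0\le\sigma\le\Gamma T$.

### 5.1 The weights

For $0\le p\le P$, set
$$y_p=\frac{\sqrt\theta\,w_p}{q},\qquad z_p=\frac{\sqrt{\sin\theta}}{\cos^{2P}\theta}\,F_p(\sin^2\theta).$$
Both functions are positive on $I$, the first by Theorem 1. Note that $F_p(s)={}_2F_1(p-P,\frac12-P-p;1;s)$. Lemma 4 and the hypergeometric equation give
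$$y_p''=\Big(-\frac1{4\theta^2}+2h_V'-\nu_p^2\Big)y_p,\qquad z_p''=\Big(-\frac1{4\sin^2\theta}+2h_0'-\big(2p-\tfrac12\big)^2\Big)z_p. \tag{5.1}$$

**Lemma 6.** *For $0\le p\le P$ and $\theta\in I$,*
$$\Big|\log\frac{y_p}{z_p}\Big|\le\frac1{2\sqrt P}\Big(\frac34+\log\sec\theta\Big).$$

*Proof.* In terms of Jacobi polynomials [19, Chapter IV],
$$F_p(s)=(1-s)^{P-p}\,P_{P-p}^{(0,\,2p-1/2)}\Big(\frac{1+s}{1-s}\Big). \tag{5.2}$$
The zeros of $F_p$ are therefore negative real numbers $-s_j$, and
$$\zeta:=\frac{z_p'}{z_p}=\frac1{2T}+2PT+\sum_j\frac{2T}{s_j+(1+s_j)T^2}.$$
Each term is positive, and its logarithmic derivative with respect to $\log T$ lies in $[-1,1]$. Hence $\omega=1/(2\zeta)$ satisfies
$$0<\omega\le\frac T{1+4PT^2},\qquad |\omega'|\le\omega\,\frac{T'}T. \tag{5.3}$$

Let $u=(\log(y_p/z_p))'$ and $\eta=\sigma-u$. The ratio $y_p/z_p$ is smooth at $0$ and equals $1+O(\theta^2)$, so $u(0)=\eta(0)=0$. By (5.1),
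$$\eta'=u(2\zeta+u)-V_p,\qquad V_p=V+\big(2p-\tfrac12\big)^2-\nu_p^2. \tag{5.4}$$
For $p\ge1$, (4.1) and the min–max principle give $|V_p|\le\frac14$. For $p=0$, we have $V_0=V+\frac14\in[0,\frac12]$. In all cases, $|V_p|\le\Gamma\le\Gamma T'$.

We claim that $|\eta|\le\Gamma T$. Wherever $\eta<-\Gamma T$, we have $u>0$, and so $(\eta+\Gamma T)'\ge0$ by (5.4). Since $\eta(0)=0$, it follows that $\eta\ge-\Gamma T$ everywhere.

For the upper bound, let $(0,\theta_1)$ be the maximal initial interval on which $2\zeta+u>0$. Wherever $\eta>\Gamma T$ in this interval, we have $u<0$, and so $(\eta-\Gamma T)'\le0$. Thus $\eta\le\Gamma T$ on $(0,\theta_1)$. There $u\ge-\Gamma T$, and since $\Gamma\le4P$ we get $2\zeta+u\ge1/T$. This forces $\theta_1=\pi/2$ and proves the claim. In particular, $|u|\le2\Gamma T$.

By (5.4), $u=\omega(\eta'+V_p-u^2)$. Integrating by parts,
$$\log\frac{y_p}{z_p}=\omega\eta-\int_0^\theta\omega'\eta+\int_0^\theta\omega V_p-\int_0^\theta\omega u^2 .$$
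We estimate these terms with (5.3). The first is at most $\Gamma/(4P)$ in absolute value. The second and third are each at most $\frac\Gamma{8P}\log(1+4PT^2)$. The fourth is at most $\frac{\Gamma^2}P\log\sec\theta$. Since $1+4PT^2\le4P\sec^2\theta$,
$$\Big|\log\frac{y_p}{z_p}\Big|\le\frac{1+\log4P}{8P^{3/4}}+\Big(\frac1{4P^{3/4}}+\frac1{4P^{1/2}}\Big)\log\sec\theta .$$
We conclude with the inequality $1+\log4P\le3P^{1/4}$. ∎

Since $w_p=y_p/y_0$ and $w_p^*=z_p/z_0$, Lemma 6 proves the assertion of Theorem 2 on the weights.

### 5.2 The error

By (5.2) and the identity $\mathsf P_{2P}(x)=P_P^{(0,-1/2)}(2x^2-1)$,
$$z_0=\sqrt{\sin\theta}\;\mathsf P_{2P}(\sec\theta). \tag{5.5}$$
The Wronskian of the Legendre functions gives
$$\frac{\mathsf Q_n(x)}{\mathsf P_n(x)}=\int_x^\infty\frac{ds}{(s^2-1)\,\mathsf P_n(s)^2},\qquad x>1 .$$
Together with (2.7), this yields
$$E=\int_\theta^{\pi/2}\frac{dt}{y_0(t)^2},\qquad E^*=\int_\theta^{\pi/2}\frac{dt}{z_0(t)^2}. \tag{5.6}$$
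Thus $E/E^*$ is the expectation of $z_0^2/y_0^2$ for the probability measure proportional to $z_0^{-2}dt$ on $(\theta,\pi/2)$.

Let $\delta=P^{-1/2}$ and $X=\cos t/\cos\theta\in(0,1)$. By Lemma 6,
$$\Big|\log\frac{z_0(t)^2}{y_0(t)^2}\Big|\le\delta\Big(\frac34+\log\sec\theta-\log X\Big).$$
The density of $X$ is proportional to $X^{4P}\big/\big(\sin^2t\;F_0(\sin^2t)^2\big)$, which is $X^{4P}$ times an increasing function of $X$. Chebyshev's integral inequality gives
$$\mathbb E\,X^{-\delta}\le\frac{4P+1}{4P+1-\delta}\le e^{\delta/4}.$$
By the Cauchy–Schwarz inequality, $\mathbb E\,X^\delta\ge e^{-\delta/4}$. Therefore $|\log(E/E^*)|\le\delta(1+\log\sec\theta)$. This completes the proof of Theorem 2. ∎

## 6. The Kaiser window and the rate of convergence

### 6.1 Fixed $\gamma$

*Proof of Corollary 1.* Put $x=\pi\gamma$, so that $\theta=x/(2P)$. We have
$$F_p(s)=\sum_{j\ge0}\frac{s^j}{j!^2}\prod_{i=0}^{j-1}(P-p-i)\big(P+p-\tfrac12-i\big),$$
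and the $j$-th term lies between $0$ and $(P^2s)^j/j!^2$. Since $P^2\sin^2\theta\to x^2/4$, passing to the limit term by term gives
$$F_p(\sin^2\theta)-I_0\big(x\sqrt{1-p^2/P^2}\big)\to0$$
uniformly in $0\le p\le P$. Theorem 2 then gives the limit of the weights.

By (5.6),
$$E^*=\int_x^{\pi P}\frac{\cos^{4P}(t/2P)\,dt}{2P\sin(t/2P)\,F_0\big(\sin^2(t/2P)\big)^2}.$$
As $F_0(s)\ge P^2s/2$, the integrand is at most $Ct^{-5}$. Dominated convergence and the Wronskian of $I_0$ and $K_0$ give
$$E^*\to\int_x^\infty\frac{dt}{t\,I_0(t)^2}=\frac{K_0(x)}{I_0(x)} .$$
By Theorem 2, $E$ has the same limit.

For the last assertion we use the usual kernel splitting argument, as in [7, 14]. Let $\Omega=\pi P$, so that $\rho_P<\Omega<\rho_{P+1}$, and put
$$\mathcal K(\rho)=\frac{I_0\big(a\sqrt{\Omega^2-\rho^2}\big)}{I_0(x)} .$$
Expanding in power series and using the Beta integral, one checks Sonine's identity
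$$I_0\big(a\sqrt{\Omega^2-\rho^2}\big)=J_0(a\rho)+\Omega\int_0^aJ_0(\rho s)\,\frac{I_1\big(\Omega\sqrt{a^2-s^2}\big)}{\sqrt{a^2-s^2}}\,s\,ds .$$
Hence $\mathcal K(\rho)=\int J_0(\rho s)\,d\nu(s)$ for a probability measure $\nu$ on $[0,a]$. The function $r\mapsto G(\max(r,s))$ has Fourier–Bessel coefficients $c_pJ_0(\rho_ps)$. Its average with respect to $\nu$ has coefficients $c_p\mathcal K(\rho_p)$ and equals $G$ on $[a,1]$.

The value $\tilde E$ of $\|R'\|_a^2$ for the explicit coefficients therefore satisfies
$$E\le\tilde E\le\sum_{p>P}\frac{\phi_p(0)^2}{\rho_p^2}\,\mathcal K(\rho_p)^2 .$$
By (3.1), the right side is, up to a factor $1+o(1)$, a Riemann sum at the points $t=a\rho_p$. The integrand is continuous and $O(t^{-2})$, so the sum tends to
$$\frac1{I_0(x)^2}\int_x^\infty J_0\big(\sqrt{t^2-x^2}\big)^2\,\frac{dt}t=\frac1{I_0(x)^2}\int_0^\infty\frac{uJ_0(u)^2}{u^2+x^2}\,du .$$
The last integral equals $I_0(x)K_0(x)$ by [12, 6.535]. Hence $\tilde E\to K_0(x)/I_0(x)$. ∎

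In this regime, $O(P)$ evaluations of Bessel functions thus replace the $O(P^3)$ linear solve.

**Remark 2.** Lemma 6 also gives $q\to1/I_0(x)$. By (2.2), $q$ is a ratio of two Gram determinants. This limit agrees with the ratio of the hard-edge gap probabilities $e^{-x^2/4}$ and $e^{-x^2/4}I_0(x)$ for the Bessel kernels of orders $0$ and $1$, see [10].

### 6.2 Fixed inner radius

*Proof of Corollary 2.* By (3.1), $\rho_{P+1}^2\sum_{p>P}c_p^2$ is bounded independently of $P$. Since $\rho_{P+1}>\pi P$, Theorem 3 with $k=0$ gives the first estimate.

Now fix $a$ and put
$$\tau=\tan\frac{\pi(1-a)}4=\frac1{\sec\theta+\tan\theta}.$$
It is classical that $\mathsf P_n(\sec\theta)^{1/n}\to1/\tau$ and $\mathsf Q_n(\sec\theta)^{1/n}\to\tau$, see [19, Chapter VIII]. Theorem 2, Lemma 6 and (5.5) give
$$E^{1/P}\to\tau^4,\qquad q^{1/P}\to\tau^2 .$$
The inequality $\sup_{[a,1]}R^2\le G(a)E$ shows that $\limsup\,(\sup|R|)^{1/P}\le\tau^2$.

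For the lower bound, recall that $R(a)=E$ and $-\mu R'(a)=q$. Green's formula gives
$$(1-q)E=\int_a^1R\,(LR)\,\mu .$$
By (2.2) and Proposition 1,
$$\|LR\|_a^2=\alpha^T\Lambda M\Lambda\alpha=q^2\,\Phi^TM^{-1}\Phi=\frac{\pi}{2a}\,q^2\,h_V(\theta)\le C_aP^2q^2 .$$
Hence $(1-q)E\le C_a'Pq\sup|R|$, and $\liminf\,(\sup|R|)^{1/P}\ge\tau^4/\tau^2=\tau^2$.

Finally, $-2\log\tau=\pi a+O(a^3)$ as $a\to0$. A bound $Ce^{-laP}$ with $l>\pi$ therefore fails for small fixed $a$ and large $P$. ∎
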